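\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newcommand{\AlgPG}{\textsc{PresGreed}\xspace}
\newcommand{\AlgSPG}{\textsc{StocPresGreed}\xspace}
\newcommand{\myparagraph}[1]{\vspace{1mm}\noindent\textbf{#1}.}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Greedy Guarantee for $k$-regret Minimization Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-regret minimization query summarizes a dataset by $k$ points, among which every user should find a nearly best choice. For greedy processing with one preselected point, Zheng et al.\ gave the approximation ratio $\frac1\alpha[1-(1-\frac{\alpha\gamma}{k})^{k-1}]$, where $\alpha$ is the curvature and $\gamma$ the submodularity ratio. Their proof relies on a comparison of linear programs, one for each way in which the greedy set can overlap the optimal set. In this paper, we obtain the same ratio from one estimate at a single step, followed by the inequality of arithmetic and geometric means. Overlaps need no separate argument. The original proof assumes, through a heuristic, that every point after the first has the largest marginal gain. Our bound covers every run and equals theirs under this assumption. A dataset of three points shows that their ratio is false if the assumption is simply dropped.
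\end{abstract}

\section{Introduction}

A user who compares products on several criteria can inspect only a few of them. A top-$k$ query~\cite{Ilyas} produces a short list, but only if the user's utility function is known. A skyline query~\cite{Borzsonyi} needs no such function, but its answer may be long. The $k$-regret minimization query of Nanongkai et al.~\cite{Nanongkai} avoids both difficulties by choosing the $k$ points that best serve the least satisfied user.

Such queries are commonly answered greedily. Zheng et al.~\cite{Zheng} studied the algorithm \AlgPG, which preselects one point and adds $k-1$ more, one at a time. Their main result \cite[Theorem~1]{Zheng} is the approximation ratio
\begin{equation}
\label{eq:ratio}
\frac1\alpha\Big[1-\Big(1-\frac{\alpha\gamma}{k}\Big)^{k-1}\Big]
\end{equation}
for the minimum happiness ratio $H$, where $\alpha$ and $\gamma$ are the curvature and the submodularity ratio.

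The difficulty in proving (\ref{eq:ratio}) comes from the points that the current set $S_i$ shares with an optimal set $S^*$. As long as there are none, each greedy step multiplies the gap $H(S^*)-\alpha H(S_i)$ by at most $1-\alpha\gamma/k$. After a point of $S^*$ has been selected, this can fail. Zheng et al.\ therefore appeal to Bian et al.~\cite{Bian}, who set up a linear program for every overlap pattern and show, by perturbing optimal solutions, that the empty overlap is the worst. The recent analysis of Neagu et al.~\cite{Neagu} first treats the runs without overlap and then handles the others by a further induction.

In this paper, we show that the gap contracts at the required rate \emph{on average}. We divide each gain by the current gap and look only at the greedy step where this quotient is smallest. The estimate at that step already bounds the mean of the quotients, and the inequality of arithmetic and geometric means (AM--GM) gives (\ref{eq:ratio}).

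One hypothesis needs to be made explicit. The proof in~\cite{Zheng} uses that every point after the first has the largest marginal gain. This is Heuristic~1 of that paper, and it is not repeated in the statement of the theorem. We prove (\ref{eq:ratio}) under the same hypothesis, and we show that it is false without it.

\myparagraph{Contributions} The paper contains the following results.
\begin{itemize}
\item We give a short, self-contained proof of (\ref{eq:ratio}) for all $k$, $\alpha$ and $\gamma$, with no linear program and no induction (Theorem~\ref{thm:main}). It also yields the bounds of Conforti and Cornu\'ejols~\cite{CC} and Bian et al.~\cite{Bian}.
\item The same proof covers every run of \AlgPG. If each step after the first obtains a fraction $\theta$ of the largest gain, then (\ref{eq:ratio}) holds with $\gamma\theta$ in place of $\gamma$.
\item We exhibit datasets on which (\ref{eq:ratio}) equals $1/4$ while the ratio of \AlgPG is arbitrarily small (Proposition~\ref{prop:example}). Thus $\theta$ cannot be removed.
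\end{itemize}

\myparagraph{Road map} Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:alg} proves the guarantee and, for completeness, its sampling counterpart. Section~\ref{sec:eval} gives the counterexample. Section~\ref{sec:rel} discusses earlier proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:pre}

We recall the problem and the two parameters in the notation of~\cite{Zheng}. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[tb]
\centering
\caption{Notations}
\label{tab:notation}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}\hline
Symbol & Description \\ \hline\hline
$D$, $n$, $k$ & dataset, its size, size of the answer \\ \hline
$H$, $S^*$ & minimum happiness ratio, an optimal set \\ \hline
$q_i$, $S_i$, $\Delta_i$ & $i$th selected point, first $i$ points, gain of $q_i$ \\ \hline
$\gamma$, $\alpha$, $\theta$ & submodularity ratio, curvature, greedy accuracy \\ \hline
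$r_i$, $z_i$ & gap after step $i$, relative gain of step $i$ \\ \hline
\end{tabular}
\end{table}

\subsection{K-Regret Minimization}

The dataset $D$ consists of $n$ points of $\mathbb{R}^d$ with positive coordinates. Users are described by a nonempty class $\mathcal U$ of linear utility functions $u(p)=v\cdot p$, with $v\ge0$ and $v\neq0$.

\myparagraph{Minimum happiness ratio} For nonempty $S\subseteq D$, put
\[
H_D(S,\mathcal U)=\inf_{u\in\mathcal U}\frac{\max_{p\in S}u(p)}{\max_{p\in D}u(p)}.
\]
We abbreviate this to $H(S)$ and set $H(\emptyset)=0$. The maximum regret ratio of $S$ is $1-H(S)$.

\myparagraph{Problem Definition} The query asks for a set $S^*\subseteq D$ that maximizes $H$ among the sets of at most $k$ points.

\subsection{Function Properties}

The function $H$ is nondecreasing and $H(D)=1$. For $k\le n$ we may therefore take $|S^*|=k$. Exchanging the infimum over $u$ with a minimum over $p$ gives, for nonempty $S$,
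\begin{equation}
\label{eq:min}
H(S)=\min_{p\in D}H_{S\cup\{p\}}(S,\mathcal U).
\end{equation}

Marginal gains are written $\Delta_S(T)=H(S\cup T)-H(S)$ and $\Delta_S(p)=\Delta_S(\{p\})$. For a sequence of distinct points $q_1,\dots,q_k$, let $S_0=\emptyset$, $S_i=\{q_1,\dots,q_i\}$ and $\Delta_i=H(S_i)-H(S_{i-1})$.

\subsection{Submodularity Ratio and Generalized Curvature}

\myparagraph{Submodularity ratio~\cite{Das}} This is the largest $\gamma\in[0,1]$ such that, for all $S,T\subseteq D$,
\begin{equation}
\label{eq:gamma}
\gamma\,\Delta_S(T)\le\sum_{p\in T\setminus S}\Delta_S(p).
\end{equation}

\myparagraph{Generalized curvature~\cite{Bian}} This is the smallest $\alpha\in[0,1]$ such that, for all $S,T\subseteq D$ and $p\in D\setminus(S\cup T)$,
\begin{equation}
\label{eq:alpha}
\Delta_{S\cup T}(p)\ge(1-\alpha)\Delta_S(p).
\end{equation}

The greedy versions $\gamma^G\ge\gamma$ and $\alpha^G\le\alpha$ require these inequalities only for $|T|=k$ and along the run, namely (\ref{eq:gamma}) for $S=S_i$ with $0\le i<k$, and (\ref{eq:alpha}) for $S=S_{i-1}$ and $p=q_i\notin T$ with $1\le i<k$. The proof of Theorem~\ref{thm:main} uses only these instances, so it holds for either version.

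\section{Analysis of the Greedy Algorithms}
\label{sec:alg}

We first describe \AlgPG and the hypothesis behind its analysis. We then prove the main theorem, and finally turn to sampling.

\subsection{Greedy Algorithm with Preselection}

\AlgPG takes as $q_1$ a point with the largest first coordinate. For $i=2,\dots,k$, it takes as $q_i$ a point $p\notin S_{i-1}$ that minimizes $H_{S_{i-1}\cup\{p\}}(S_{i-1},\mathcal U)$. If no point has a value below $1$, it stops, and its output is optimal by (\ref{eq:min}). Hence we need only consider runs that select $k$ distinct points.

\myparagraph{Greedy accuracy} The greedy accuracy of $q_1,\dots,q_k$ is the largest $\theta\in[0,1]$ such that
\begin{equation}
\label{eq:theta}
\theta\,\Delta_{S_t}(p)\le\Delta_{t+1}\qquad(p\in D,\ 1\le t<k).
\end{equation}
Nothing is required of $q_1$. The proof of \cite[Theorem~1]{Zheng} invokes Heuristic~1 to obtain $\Delta_{S_t}(p)\le\Delta_{t+1}$ for $t\ge1$, which is the case $\theta=1$. One can also enforce $\theta=1$ on every dataset by selecting a point of largest gain. By (\ref{eq:min}), this takes at most $n^2$ evaluations per step of the quantity that \AlgPG evaluates at most $n$ times.

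\subsection{Approximation Guarantee with Preselection}

For $\alpha=0$, the factor in the following theorem is read as its limit $\gamma\theta(k-1)/k$.

\begin{theorem}
\label{thm:main}
Let $q_1,\dots,q_k$ be distinct points, selected by \AlgPG or by any other rule, with greedy accuracy $\theta$. Then
\[
H(S_k)\ge\frac1\alpha\Big[1-\Big(1-\frac{\alpha\gamma\theta}{k}\Big)^{k-1}\Big]H(S^*).
\]
In particular, if every point after the first has the largest marginal gain, the approximation ratio is at least (\ref{eq:ratio}).
\end{theorem}

\begin{proof}
The bound is $0$ for $k=1$, so let $k\ge2$. We may assume $\alpha>0$, since (\ref{eq:alpha}) stays true when $\alpha$ is increased and the case $\alpha=0$ follows in the limit.

Define the gaps $r_i=H(S^*)-\alpha H(S_i)$. Since $0=H(S_0)\le\dots\le H(S_k)\le H(S^*)$, we have
\begin{equation}
\label{eq:gaps}
r_0\ge r_1\ge\dots\ge r_k\ge(1-\alpha)r_0\ge0.
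\end{equation}
The claim is that $r_k\le(1-\alpha\gamma\theta/k)^{k-1}r_0$, so we may assume $r_k>0$. Define the relative gains $z_i=\Delta_i/r_{i-1}\ge0$. Then $1-\alpha z_i=r_i/r_{i-1}\in(0,1]$.

\emph{The worst step.} Let $z=\min\{z_2,\dots,z_k\}$, choose $t\ge1$ with $z_{t+1}=z$, and let $J=\{i\le t:q_i\in S^*\}$. Add $q_1,\dots,q_t$ to $S^*$ in this order. By (\ref{eq:alpha}), each $q_i$ with $i\notin J$ raises $H$ by at least $(1-\alpha)\Delta_i$. Hence
\begin{align*}
\Delta_{S_t}(S^*)
&\ge H(S^*)-H(S_t)+(1-\alpha)\sum_{i\le t,\ i\notin J}\Delta_i\\
&=r_t-\sum_{i\in J}(1-\alpha)r_{i-1}z_i\\
&\ge r_t\Big(1-\sum_{i\in J}z_i\Big),
\end{align*}
because $(1-\alpha)r_{i-1}\le r_t$ by (\ref{eq:gaps}). On the other hand, $S^*\setminus S_t$ has $k-|J|$ points, so (\ref{eq:gamma}) and (\ref{eq:theta}) give
\[
\gamma\theta\,\Delta_{S_t}(S^*)\le(k-|J|)\Delta_{t+1}=(k-|J|)\,r_tz.
\]
We combine the two estimates, divide by $r_t$ and use $\gamma\theta\le1$:
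\begin{equation}
\label{eq:key}
\gamma\theta\le(k-|J|)z+\sum_{i\in J}z_i=kz+\sum_{i\in J}(z_i-z).
\end{equation}

\emph{Averaging.} Let $I=\{i\le k:z_i\ge z\}$, which contains $2,\dots,k$, and let $\bar z\ge z$ be the mean of the $z_i$ over $I$. The term $z_i-z$ is nonnegative exactly when $i\in I$, so replacing $J$ by $I$ cannot decrease the last sum in (\ref{eq:key}). Thus
\[
\gamma\theta\le kz+|I|(\bar z-z)\le k\bar z.
\]
By AM--GM and $|I|\ge k-1$,
\[
\frac{r_k}{r_0}\le\prod_{i\in I}(1-\alpha z_i)\le(1-\alpha\bar z)^{|I|}\le\Big(1-\frac{\alpha\gamma\theta}{k}\Big)^{k-1},
\]
which is the claim.
\end{proof}

The proof applies to every nondecreasing set function with $H(\emptyset)=0$. If (\ref{eq:theta}) also holds for $t=0$, we can take $z=\min\{z_1,\dots,z_k\}$. Then $|I|=k$ and the exponent becomes $k$. With $\theta=1$ this is the bound of \cite[Theorem~1]{Bian}, and with $\gamma=\theta=1$ it is the bound of~\cite{CC} for a cardinality constraint.

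\subsection{Approximation Guarantee with Sampling}

The variant \AlgSPG of~\cite{Zheng} selects $q_i$, for $i\ge2$, from $s$ points drawn uniformly at random from $D\setminus S_{i-1}$. Its guarantee \cite[Theorem~2]{Zheng} does not involve curvature, so overlaps cause no difficulty. The analysis there assumes that all $k-1$ steps are carried out and that each adds a sampled point of largest gain. This is the case $\theta=1$ below. The argument is essentially that of~\cite{Mirzasoleiman,Khanna}, and we include it only for completeness.

\begin{theorem}
\label{thm:sampling}
Let $0<\epsilon<1$, $\lambda\ge1$ and $s\ge\frac nk\ln\frac{\lambda}{\lambda-1+\epsilon}$, and let $\gamma$ be the submodularity ratio of $H$. Fix $\theta\in[0,1]$, and suppose that each step $i=2,\dots,k$ adds a point whose gain is at least $\theta$ times the largest gain in its sample. Then
\[
\mathbf E[H(S_k)]\ge\Big(1-e^{-\frac{(1-\epsilon)(k-1)\gamma\theta}{\lambda k}}\Big)H(S^*).
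\]
\end{theorem}

\begin{proof}
Put $\rho=(1-\epsilon)/\lambda$ and condition on $S=S_{i-1}$. Enlarge $S^*\setminus S$ to a set $T\subseteq D\setminus S$ of size $\min\{k,n-|S|\}$. If $|T|<k$, the sample surely meets $T$. Otherwise it misses $T$ with probability at most $(1-k/n)^s\le e^{-sk/n}\le1-\rho$. Given that the sample meets $T$, its first point in $T$ is uniform on $T$. By (\ref{eq:gamma}) and $S^*\subseteq S\cup T$,
\[
\mathbf E[\Delta_i\mid S]\ge\frac{\theta\rho}{k}\sum_{p\in T}\Delta_S(p)\ge\frac{\gamma\theta\rho}{k}\big(H(S^*)-H(S)\big).
\]
Each of the $k-1$ steps therefore multiplies the expected shortfall from $H(S^*)$ by at most $1-\gamma\theta\rho/k\le e^{-\gamma\theta\rho/k}$. The shortfall of $S_1$ is at most $H(S^*)$, and the bound follows.
\end{proof}

\section{Evaluation on a Three-Point Dataset}
\label{sec:eval}

\AlgPG adds the point that is currently represented worst. We now show that this point can have a very small gain, so that (\ref{eq:ratio}) fails without the hypothesis used in~\cite{Zheng}.

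\myparagraph{Dataset} Let $k=2$, let $\mathcal U$ be the class of all linear utility functions on $\mathbb R^3$, and let $0<\delta\le1/20$. The dataset consists of the three skyline points
\[
a=(1,\delta,2\delta),\qquad b=(\delta,1,\delta),\qquad c=(\tfrac34,\tfrac12,1).
\]

\begin{proposition}
\label{prop:example}
On this dataset $\gamma=1/2$ and (\ref{eq:ratio}) equals $1/4$, whereas \AlgPG has $H(S_2)/H(S^*)=8\delta/3<1/4$.
\end{proposition}

\begin{table}[htb]
\centering
\caption{Minimum happiness ratios on the three-point dataset}
\label{tab:example}
\footnotesize
\setlength{\tabcolsep}{1.3mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|c|c|c|}\hline
$S$ & $\{a\}$ & $\{b\}$ & $\{c\}$ & $\{a,b\}$ & $\{a,c\}$ & $\{b,c\}$ & $D$\\ \hline
$H(S)$ & $\delta$ & $\delta$ & $1/2$ & $2\delta$ & $1/2$ & $3/4$ & $1$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Every coordinate has maximum $1$ over $D$, so the three coordinate utilities give $H(S)\le\min_j\max_{p\in S}p[j]$. These upper bounds are the entries of Table~\ref{tab:example}. They are attained for single points because every point of $D$ is at most $(1,1,1)$ coordinatewise. They are attained for pairs because $a\ge2\delta c$, $c\ge\frac12b$ and $c\ge\frac34a$.

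To find $\gamma$, we need only check (\ref{eq:gamma}) when $|T\setminus S|\ge2$. Consider the quotient $\sum_{p\in T\setminus S}\Delta_S(p)/\Delta_S(T)$. For $S=\emptyset$, it is $1$ if $T=\{a,b\}$ and at least $1/2$ if $c\in T$. For $S=\{a\}$, $\{b\}$ and $\{c\}$, it is $\frac{1}{2(1-\delta)}$, $\frac{3}{4(1-\delta)}$ and $\frac12$, respectively. So $\gamma=1/2$. For $k=2$, the ratio (\ref{eq:ratio}) is $\gamma/2=1/4$ whatever the value of $\alpha$.

\AlgPG preselects $a$. The second coordinate shows that $H_{\{a,b\}}(\{a\},\mathcal U)\le\delta$, while $a\ge2\delta c$ shows that $H_{\{a,c\}}(\{a\},\mathcal U)\ge2\delta$. The algorithm therefore returns $\{a,b\}$, of value $2\delta$. The optimal set is $\{b,c\}$, of value $3/4$.
\end{proof}

The run involves neither ties nor randomness, and since $\gamma^G\ge\gamma$, the bound (\ref{eq:ratio}) fails for the greedy parameters as well. The greedy accuracy is $\theta=2\delta/(1-2\delta)$. Theorem~\ref{thm:main} thus guarantees the ratio $\theta/4\ge\delta/2$, which is within a constant factor of the true value.

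\section{Related Work}
\label{sec:rel}

The $k$-regret minimization query and the selection rule of \AlgPG are due to Nanongkai et al.~\cite{Nanongkai}. Other algorithms, such as those of Agarwal et al.~\cite{Agarwal}, use coresets and hitting sets. Zheng et al.~\cite{Zheng} viewed the query as the maximization of a monotone nonsubmodular function and formulated the two guarantees treated here.

For monotone submodular functions, Nemhauser et al.~\cite{Nemhauser} proved the greedy ratio $1-1/e$. Conforti and Cornu\'ejols~\cite{CC} refined it by curvature, using linear programs, and Das and Kempe~\cite{Das} extended it by the submodularity ratio. Bian et al.~\cite{Bian} combined the two parameters. Their Lemma~2 orders certain coordinates of an optimal solution of each linear program by a perturbation argument, and their Lemma~3 deduces that the empty overlap is the worst. This last statement is the one quoted in~\cite{Zheng}.

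Two recent papers come closest to ours. Chen and Kuhnle~\cite{Chen} use a short recurrence for submodular functions, which needs a curvature parameter of at least $1$; for smaller curvature they refer to~\cite{CC}. Neagu et al.~\cite{Neagu} extend the bound of~\cite{Bian} to batches. They solve a gap recursion for runs that avoid the optimal set (their Lemmas~1 and~4) and cover the remaining runs by an induction over the missing optimal items (their Lemma~5).

Several ingredients of our proof are known. The gap $r_i$ and the two estimates of $\Delta_{S_t}(S^*)$, before they are expressed in relative gains, come from \cite[Lemma~2.1]{CC} and \cite[Lemma~1]{Bian}, and the estimates also appear in~\cite{Zheng}. Bounding a product of unequal contraction factors by equal ones is familiar from budgeted coverage~\cite{Khuller}, and approximate greedy steps are standard~\cite{Goundan}. To our knowledge, the new step is to use $(1-\alpha)r_{i-1}\le r_t$ to obtain (\ref{eq:key}), in which $\alpha$ no longer appears, and to apply it at the smallest relative gain. This replaces both the comparison of linear programs and the induction over overlaps.

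\section{Conclusion}
\label{sec:conc}

The guarantee for greedy processing of $k$-regret minimization queries follows from one estimate at the step of smallest relative gain, together with AM--GM. When the points after the first have the largest marginal gains, as the original analysis assumes, we obtain exactly the ratio of Zheng et al. For an arbitrary run, the same formula holds with $\gamma\theta$ in place of $\gamma$, and three points suffice to show that the factor $\theta$ cannot be omitted.

\end{document}
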